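# One Dimension or One Derivative: Sharp Wasserstein Rates for General Conditional Stochastic Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Huang, Li and Shen (2023) obtained the squared Wasserstein rate $n^{-2\beta/(2\beta+D)}$ for conditional stochastic interpolation with a $\beta$-Hölder drift, where $D$ is the total dimension of the covariate and the response. Their framework allows general reference distributions and nonlinear interpolation functions. We determine how far the rate can be improved in this generality. For $\beta\ge2$ and responses of dimension at least four, the optimal exponent is
$$\min\Big\{\frac{2\beta}{2\beta+D-1},\ \frac{2\beta+2}{2\beta+2+D}\Big\}.$$
A one-step correction of an estimated flow attains it, up to logarithms, with no assumption on any density. A single smooth interpolation on a comb with straight and coiled teeth gives the matching lower bound. The gain comes from a second moment bound on the acceleration of the paths. Without that bound, the original exponent is optimal for every $\beta\ge3$.

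## 1. Introduction

Flow-based generative methods learn a distribution by moving a known reference distribution onto it. In rectified flow, flow matching and stochastic interpolation (Liu, Gong and Liu, 2023; Lipman et al., 2023; Albergo, Boffi and Vanden-Eijnden, 2023), a reference draw is joined to a data point by a prescribed path. Regressing the velocity of the path on its position gives a drift, and the flow of this drift is the generator.

Huang, Huang, Li and Shen (2023), hereafter HHLS, analyzed this construction for a response in $\mathbb R^d$ given a covariate in $\mathbb R^k$. They do not fix the reference distribution or the interpolation function, and they place their smoothness assumption on the drift. Write $D=k+d$. Their Theorem 6.3 bounds the squared 2-Wasserstein risk by $n^{-r_0}$, up to logarithms, where
$$r_0=\frac{2\beta}{2\beta+D}$$
is the regression exponent of Stone (1982). They remark that this rate is not minimax optimal, without identifying the optimal one.

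For smooth optimal transport maps from a regular reference, the rate improves on regression by two dimensions (Hütter and Rigollet, 2021). One might expect the same here. We show that the exponent is instead
$$r=\min\Big\{\frac{2\beta}{2\beta+D-1},\ \frac{2(\beta+1)}{2(\beta+1)+D}\Big\}.\tag{1.1}$$
Thus one gains one dimension or one derivative, whichever is worth less. The first term is the minimum exactly when $\beta\le D-1$.

The paper makes three contributions.

- We estimate the whole generator at rate $n^{-r}$, up to logarithms, for every $\beta\ge2$ and in every dimension. No upper bound, lower bound or smoothness is imposed on any density (Theorem 4.4).
- For $d\ge4$ we construct one smooth interpolation, independent of $n$, $\beta$ and $k$, for which no estimator has a better exponent (Theorem 5.3(i)).
- We identify the source of the gain. HHLS assume that the paths have square integrable acceleration, and use this to obtain qualitative regularity of the interpolating densities. If that assumption is deleted, then $r_0$ is optimal for $d\ge4$ and $\beta\ge3$ (Theorem 5.3(ii)).

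Section 2 sets out the model, Section 3 defines the estimator, and Section 4 bounds its error. Section 5 contains the lower bounds. Sections 6 and 7 discuss earlier work and remaining questions. The proofs are in the Appendix.

## 2. Conditional stochastic interpolation

### 2.1. Definitions

Let $k\ge0$ and $d\ge1$. A *design* $\mathcal D$ consists of a set $\mathcal Y\subseteq\mathbb R^d$, a reference law $P_0$ on $\mathcal Y$, a function $\gamma$ with $\gamma(0)=\gamma(1)=0$, and a map $\mathcal I:\mathcal Y^2\times[0,1]\to\mathbb R^d$ with $\mathcal I(y_0,y_1,0)=y_0$ and $\mathcal I(y_0,y_1,1)=y_1$. The design is known. The law of $(X,Y_1)\in\mathbb R^k\times\mathcal Y$ is unknown. Put
$$Y_t=\mathcal I(Y_0,Y_1,t)+\gamma(t)\eta,$$
where $Y_0\sim P_0$, $\eta\sim N(0,I_d)$ and $(X,Y_1)$ are independent. We assume that almost every path has an absolutely continuous derivative on $[0,1]$.

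Fix $\beta\ge2$ and put $m=\lceil\beta\rceil-1$. Let $\mathcal H^\beta(B)$ consist of the maps $\mathbb R^D\to\mathbb R^d$ whose derivatives of orders $0,\dots,m$ are bounded by $B$, and whose derivatives of order $m$ are $(\beta-m)$-Hölder with constant $B$. These maps have Lipschitz gradients.

**Assumption 1.** $\|X\|_\infty\le B$, $\ \mathbb E e^{|Y_0|^2/B^2}\le2$, and $\mathbb E e^{|\dot Y_t|^2/B^2}\le2$ for every $t$.

**Assumption 2.** The drift $b_t(x,y)=\mathbb E[\dot Y_t\mid X=x,Y_t=y]$ has a jointly measurable version with $b_t\in\mathcal H^\beta(B)$ for every $t$.

**Assumption 3.** $\mathbb E|\ddot Y_t|^2\le B^2$ for almost every $t$.

For $\gamma\in C^2[0,1]$, these correspond to Assumption 4, the conditions of Lemma 5.3, and Assumption 2(b) of HHLS, with constants uniform in time. No regularity of $b_t$ in $t$ is assumed.

Let $\mathcal P_\beta(\mathcal D)$ be the class of laws of $(X,Y_1)$ satisfying Assumptions 1–3. Let $\mathcal P^\circ_\beta(\mathcal D)$ be the class satisfying Assumptions 1 and 2. The minimax risk based on $n$ independent observations is
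$$\mathfrak R_n(\mathcal P)=\inf_{\hat P}\sup_{P\in\mathcal P}\ \mathbb E\int W_2^2\big(\hat P_x,P_{Y_1\mid X=x}\big)\,P_X(dx).$$
Estimators may be randomized.

### 2.2. Basic properties

Write $V_t=(X,Y_t)$, and identify $v\in\mathbb R^d$ with $(0,v)\in\mathbb R^D$. Let $\rho_t$ be the law of $V_t$, and let $\mu=\rho_0=P_X\otimes P_0$. The flow $T_t$ of $b$ pushes $\mu$ to $\rho_t$; see Appendix B. We write $\|\cdot\|_\rho$ for the $L^2(\rho)$ norm.

The first lemma shows that Assumption 3 converts smoothness in space into smoothness in time.

**Lemma 2.1** (Time regularity). *Under Assumptions 1–3, for $\tau=|t-s|>0$,*
$$\|b_t-b_s\|_{\rho_s}\le C\tau\log^2(e/\tau).$$

The second says that a path must change its velocity in order to keep moving inside a small ball. Let $\|v\|_{BV}$ be the supremum of $|v|$ plus the total variation of $v$.

**Lemma 2.2** (Local action). *Let $z$ be an absolutely continuous path on a compact interval, with $\dot z\in L^2$. For every $v$ of bounded variation and every ball $Q$ of radius $h$,*
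$$\int\mathbf 1_Q(z_t)|\dot z_t|^2dt\le12\Big(h\|v\|_{BV}+\int|\dot z_t-v_t|^2dt\Big).$$

This explains the two terms in (1.1). For paths of bounded acceleration, the noise in a cell of side $h$ is reduced by a factor $h$, which saves one dimension. However, Assumption 3 allows a fraction $h^2$ of the paths to have acceleration $1/h$. These paths can circle inside one cell, and their small mass saves only one derivative.

## 3. Estimation of the conditional generator

In Sections 3 and 4 the sample size is $2n$. We simulate one path for each observation and split the paths into two halves. The symbol $\mathbb P_n$ denotes the average over the half in use.

Constants $C$ depend only on $\beta,B,k,d$ and on parameters declared to be fixed. The letter $L$ denotes a factor $C(\log n)^C$ that may change between occurrences, and $a\lesssim b$ means $a\le Lb$. We may assume that $n$ is large, because the losses below are bounded.

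Let $R=\lceil\log n\rceil$ and $\Omega=[-R,R)^D$. For dyadic $h\le1$, let $\mathcal Q_h$ be the partition of $\Omega$ into cubes of side $h$. Put $\epsilon=n^{-r/2}$, and let $h_*$ be the largest dyadic number with $h_*^\beta\le\epsilon$. By (1.1) and $\beta\ge2$,
$$h_*^{1-D}/n\le C\epsilon^2,\qquad n^{-r_0}\le Ch_*^2,\qquad \epsilon^{-D/\beta}\le n.\tag{3.1}$$

**The pilot.** For $Q\in\mathcal Q_h$, consider polynomials $p$ of degree at most $m$, centered at the center of $Q$, with coefficients in $h^\beta\mathbb Z\cap[-2B,2B]$. By Taylor's theorem there is a constant $C_1$ such that each coordinate of each element of $\mathcal H^\beta(2B)$ is within $C_1h^\beta$ of such a polynomial on $Q$. Let $\mathcal G$ consist of the functions
$$g=\mathbf 1_Q\,\operatorname{sign}(p)\,(|p|-C_1h^\beta)_+\,e_l,$$
over all dyadic $h\in[1/n,1]$, all such $Q$ and $p$, and all coordinate vectors $e_l$ of $\mathbb R^d$. Then $|g|\le C$ and $|\mathcal G|\le n^C$.

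Using the first half of the sample, choose $\hat b_t$ measurably to minimize
$$M_t(f)=\max_{g\in\mathcal G}\Big\{\big|\mathbb P_n[g(V_t)\cdot(\dot V_t-f(V_t))]\big|-\tfrac14\mathbb P_n|g(V_t)|^2\Big\}$$
over $f\in\mathcal H^\beta(B)$. This class is compact under locally uniform convergence. Let $\hat T_t$ be the flow of $\hat b$.

**The correction.** The error left by the pilot is $w=\hat T_1^{-1}\circ T_1-\mathrm{id}$, which belongs to $\mathcal H^\beta(C)$. Let $\mathcal F$ consist of the elements of $\mathcal H^\beta(B')$ that are polynomials of degree at most $m'$ on each cube of $\mathcal Q_{h_*}$. For sufficiently large constants $B'$ and $m'$, spline approximation gives $w_*\in\mathcal F$ with $\|w-w_*\|_\infty\le C\epsilon$.

Pull back the paths in the second half by setting $Z_t=\hat T_t^{-1}(V_t)$. Fit one time-independent field to them:
$$\hat w\in\arg\min_{f\in\mathcal F}\ \mathbb P_n\int_0^1|\dot Z_t-f(Z_t)|^2dt.$$
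The estimated generator is $\hat G=\hat T_1\circ(\mathrm{id}+\hat w)$. The estimated conditional law $\hat P_x$ is the law of the response part of $\hat G(x,Y_0)$.

## 4. Error bounds for the estimated generator

Put $S_t=\hat T_t^{-1}\circ T_t$ and $\delta(z)=\int_0^1|\dot S_t(z)|\,dt$. Then $|w|\le\delta\le C$. The correction relies on the following local control of the pilot.

**Lemma 4.1.** *Under Assumptions 1 and 2, the following bounds hold with probability at least $1-Cn^{-4}$. For all dyadic $h\in[1/n,1]$ and all $Q\in\mathcal Q_h$,*
$$\int_Q(\delta-C_2h^\beta)_+^2\,d\mu\lesssim\frac1n.\tag{4.1}$$
*Moreover,*
$$\|\delta\|_\mu^2+\int_0^1\|\hat b_t-b_t\|_{\rho_t}^2dt\lesssim n^{-r_0}.\tag{4.2}$$

In the next two lemmas, Assumptions 1–3 hold and we condition on a first half satisfying (4.1) and (4.2). Define the occupation measures
$$\nu=\mathbb E\int_0^1\mathbf 1\{Z_t\in\cdot\}\,dt,\qquad \nu_n=\mathbb P_n\int_0^1\mathbf 1\{Z_t\in\cdot\}\,dt.$$
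Also set $N_t=\dot Z_t-w_*(Z_t)$ and $\ell(f)=\int_0^1f(Z_t)\cdot N_t\,dt$. By the definition of $\hat w$,
$$\|\hat w-w_*\|_{\nu_n}^2\le2\,\mathbb P_n\ell(\hat w-w_*).\tag{4.3}$$

### 4.1. Stochastic error

**Lemma 4.2.** *Fix $\kappa>0$. There is a random variable $\Xi\ge0$ with $\mathbb E\Xi\lesssim\epsilon^2$ such that, for all $f\in\mathcal F-\mathcal F$,*
$$\|f\|_\nu^2\le43\|f\|_{\nu_n}^2+\Xi,\qquad |(\mathbb P_n-\mathbb E)\ell(f)|\le\kappa\|f\|_\nu^2+\Xi.$$

### 4.2. Approximation error

The measures $\mu$ and $\nu$ may be mutually singular, and the mean of $\dot Z_t$ depends on time. The next lemma controls both effects.

**Lemma 4.3.** *Fix $\kappa>0$. For all $f\in\mathcal H^\beta(2B')$,*
$$\|f\|_\mu^2\le4\|f\|_\nu^2+L\epsilon^2,\qquad |\mathbb E\ell(f)|\le\kappa\|f\|_\nu^2+L\epsilon^2.$$

### 4.3. Nonasymptotic upper bounds

**Theorem 4.4.** *Let $\beta\ge2$. For every design and every law satisfying Assumptions 1–3,*
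$$\mathbb E\int W_2^2\big(\hat P_x,P_{Y_1\mid X=x}\big)P_X(dx)\ \le\ \mathbb E\|\hat G-T_1\|_\mu^2\ \le\ Cn^{-r}(\log n)^C.$$
*Under Assumptions 1 and 2 alone, the pilot generator $\hat T_1$ satisfies the same bounds with $r_0$ in place of $r$.*

## 5. Lower bounds for generated conditional distributions

Let $d\ge4$. For $q\in\{0,2\}$ we construct a design $\mathcal D_q$ with $\gamma\equiv0$. Its reference lives on a comb, and the targets shift a little mass along each tooth. The gaps between teeth prevent these shifts from cancelling in $W_2$. Some teeth end in a coil, which packs a length of order one into a cell of side of order $h$.

### 5.1. The reference distribution

We take $P_0$ to be the image of the uniform law on $(0,1)^d$ under a map $\Phi$, and $\mathcal Y$ to be the range of $\Phi$. Write $u=(s,\zeta)$, with $\zeta=(u_2,\dots,u_d)$.

**Boxes.** For each sufficiently large $j$, put $h=2^{-j}$ and $\iota=e^{-1/h}$. In the slab $\{1/(j+1)<u_2<1/j\}$ of $(0,1)^{d-1}$, choose an even number, of order $j^{-2}h^{1-d}$, of disjoint closed cubes of side $50h$. Call them the *columns* of generation $j$. In formulas for a single column, coordinates $2,\dots,d$ are measured from its center.

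Half of the columns contain one *straight* box $[-h,h]^{d-1}$. Each of the others contains the *coiled* boxes
$$\{|u_3-ih^2|\le h^{2+q}/3,\quad |u_l|\le h\text{ for }l\notin\{1,3\}\},\qquad i=1,\dots,1/h.$$
The number $J$ of boxes of one type in generation $j$, and their common volume $\mathsf v$, have the following orders.

| Type | $J$ | $\mathsf v$ |
|---|---|---|
| straight | $j^{-2}h^{1-d}$ | $h^{d-1}$ |
| coiled | $j^{-2}h^{-d}$ | $h^{d+q}$ |

On each box, let $\xi=(\xi_2,\dots,\xi_d)\in[-1,1]^{d-1}$ be the affinely normalized coordinates.

**Stretching.** Let $\lambda(\zeta)\in[0,1]$ be smooth and equal to one on $\{\|\xi\|_\infty\le1-\iota\}$ in each box. Let it vanish outside the boxes and near their boundaries. Fix a smooth nondecreasing $\phi$ with $\phi=0$ for $s\le0.6$ and $\phi=1$ for $s\ge0.7$. Put
$$\sigma=s+6\lambda(\zeta)\phi(s)\in(0,7).$$
Outside the coiled boxes, define $\Phi(s,\zeta)=(\sigma,\zeta)$. A *tooth* is the image of $(0,1)\times K$ for a box $K$. Its *tip* is the part where $\sigma\ge6$.

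**Coiling.** Over the $i$th coiled box of a column, define $y=\Phi(s,\zeta)$ as follows. Keep $y_l=u_l$ for $l\notin\{1,3,4\}$. Set $y_1=H(\sigma)$, where $H$ is smooth, $0<H'\le C$, $|H''|\le C$, and
$$H(\sigma)=\sigma\quad(\sigma\le2),\qquad H(\sigma)=3+ih+(\sigma-3)h/8\quad(\sigma\ge3).$$
Choose a smooth odd $\varrho:[-1,1]\to[-5,5]$ with $\varrho'>0$, $\varrho(1-2\iota)=\iota$ and $\varrho(1-\iota)=4$. Put
$$\mathbf c=(0,11h),\qquad \mathbf v=(1+\varrho(\xi_3),\varrho(\xi_4)).$$
Note that $|\mathbf v|<8$. The pair $(y_3,y_4)$ is defined in four ranges.

- For $\sigma\le3$, it equals $(u_3,u_4)$.
- For $3\le\sigma\le4$, it moves to $(u_3,u_4)+\mathbf c$.
- For $4\le\sigma\le5$, it moves to $\mathbf c+h\mathbf v$.
- For $\sigma\ge5$, it equals $\mathbf c+h\,\mathrm{Rot}(\alpha(\sigma)/h)\,\mathbf v$.

Both moves are convex combinations with fixed smooth weights that are constant near the endpoints. Here $\mathrm{Rot}$ denotes planar rotation. The fixed smooth function $\alpha$ vanishes near $5$ and equals $\sigma$ for $\sigma\ge6$.

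In coordinates $(y_1,y_3,y_4)$, almost all the mass of a coiled tip lies very near one helix. The rest of the tip has tiny positive mass.

### 5.2. The target distributions

Fix a smooth even $\varphi:\mathbb R\to[0,1]$, supported in $(-1,1)$ and equal to one on $[-3/4,3/4]$. Over a box $K$, put
$$p=(p_1,p_2)=(10s-8.5,\ 2\xi_2),\qquad g_K(u)=p_1\,\varphi(2|p|)\,\psi(\xi_3,\dots,\xi_d).$$
Here $\psi=\prod_{l\ge3}\varphi(2\xi_l)$ for a straight box, and $\psi=\varphi(|\mathbf v|/2)\prod_{l\ge5}\varphi(2\xi_l)$ for a coiled box. Set $g_K=0$ elsewhere. Its integral in $s$ vanishes for each $\zeta$.

Now fix one generation and one type of box. Divide $[0,1]^k$ into cubes of side $h$ with centers $c$, and put $\varphi_c(x)=\prod_l\varphi(2(x_l-c_l)/h)$. When $k=0$, there is one cube and $\varphi_c=1$.

Let $A=c_0h^\beta$, with $c_0\le1$ small. For signs $\omega=(\omega_{c,K})$, define $P^\omega$ as follows. The covariate is uniform on $[0,1]^k$, and given $X=x$ the point $\Phi^{-1}(Y_1)$ has density
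$$1+A\sum_{c,K}\omega_{c,K}\,\varphi_c(x)\,g_K(u).\tag{5.1}$$
This density takes values in $[1/2,3/2]$.

### 5.3. The interpolation function

For each box, choose a smooth $\tilde\psi\in[0,1]$ that equals one on the support of $\psi$ and is supported in $(-1+\iota,1-\iota)^{d-2}$. Let $\mathsf R_a$ rotate $p$ through the angle $a\,\varphi(|p|)\,\tilde\psi(\xi_3,\dots,\xi_d)$ over every box, leaving all else fixed. This is a smooth flow on $(0,1)^d$ that preserves Lebesgue measure.

Given $u^0=\Phi^{-1}(y_0)$ and $u^1=\Phi^{-1}(y_1)$, we travel from $u^1$ to $u^0$ in three stages.

**Stage 1.** Let $\Theta=2\pi(u_3^0-\frac12)\in(-\pi,\pi)$. Follow $\mathsf R_{\tau\Theta}(u^1)$ for $0\le\tau\le1$, ending at $u'$. This erases the perturbation before a path can leave its tip.

For the other two stages, apply the inverse normal distribution function to each coordinate of $u$, and call the result $z$. Thus $u^0,u'$ become $z^0,z'$. Each stage has a parameter $\theta\in[0,\bar\theta]$ and a clock
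$$\vartheta(\theta)=\frac\pi2\,\frac{\int_0^\theta\chi(s(a))\,da}{\int_0^{\bar\theta}\chi(s(a))\,da}.$$
Here $s(a)$ is the first $u$-coordinate along the stage. The function $\chi\in[0,1]$ is smooth, equals one for $s\le0.5$, and vanishes for $s\ge0.55$.

**Stage 2.** Take $\bar\theta=5\pi/2$, keep $z_3=z_3'$, and set
$$z_1=z_1'\cos\theta+z_1^0\sin\theta,\qquad z_l=z_l'\cos\vartheta+z_l^0\sin\vartheta\quad(l\notin\{1,3\}).$$

**Stage 3.** Take $\bar\theta=2\pi$, keep $z_l=z_l^0$ for $l\notin\{1,3\}$, and set
$$z_1=z_1^0\cos\theta+z_4'\sin\theta,\qquad z_3=z_3'\cos\vartheta+z_3^0\sin\vartheta.$$

In both stages $z_1\le0$ for at least half a period, so the denominator of the clock is at least $\pi$. The clock runs only where $\Phi$ is the identity.

Run the stages as $t$ decreases from $1$ to $0$, using fixed smooth time changes that are constant near their endpoints. Applying $\Phi$ to this path defines $\mathcal I(y_0,y_1,t)$.

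### 5.4. Minimax lower bounds

**Lemma 5.1** (Admissibility). *The map $\Phi$ is a smooth diffeomorphism onto a bounded open set, and $\mathcal I$ is $C^\infty$ on $\mathcal Y^2\times[0,1]$. There is $B_0(d)$ such that, for $B\ge B_0(d)$ and sufficiently small $c_0(\beta,k,d)$, every $P^\omega$ satisfies Assumptions 1 and 2. If $q=2$, it also satisfies Assumption 3. The moment bounds hold conditionally on each value of $X$.*

**Lemma 5.2** (Separation). *Let $\beta\ge2$ for straight boxes and $\beta\ge3$ for coiled boxes, and let $j$ be sufficiently large. Suppose that $\varphi_c(x)=1$ and that $\omega_{c,K}\ne\omega'_{c,K}$ for exactly $M$ boxes $K$. Then*
$$W_2^2(P_x^\omega,P_x^{\omega'})\ge C^{-1}A^2\mathsf vM.$$

**Theorem 5.3.** *Let $d\ge4$, $k\ge0$ and $B\ge B_0(d)$. The following bounds hold for all sufficiently large $n$.*

*(i) If $\beta\ge2$, then $\mathfrak R_n(\mathcal P_\beta(\mathcal D_2))\ge C^{-1}n^{-r}(\log n)^{-2}$.*

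*(ii) If $\beta\ge3$, then $\mathfrak R_n(\mathcal P^\circ_\beta(\mathcal D_0))\ge C^{-1}n^{-r_0}(\log n)^{-2}$.*

Theorems 4.4 and 5.3 together determine both exponents.

**Corollary 5.1.** *Under the conditions of (i) and (ii), respectively,*
$$\sup_{\mathcal D}\mathfrak R_n(\mathcal P_\beta(\mathcal D))=n^{-r}(\log n)^{O(1)},\qquad \sup_{\mathcal D}\mathfrak R_n(\mathcal P^\circ_\beta(\mathcal D))=n^{-r_0}(\log n)^{O(1)}.$$

## 6. Related work

### 6.1. Rates for flows and transport maps

The closest upper bound is that of Mena, Kuchibhotla and Wasserman (2025). For rectified flow between smooth strongly log-concave densities, they obtain a squared error rate of the form $n^{-2\beta/(2\beta+d-1)}$ for the flow map. The observation that integration along trajectories can save one dimension is theirs. Theorem 4.4 allows covariates, nonlinear paths and arbitrarily irregular laws. Theorem 5.3 shows that no larger saving is possible in that generality, and that the saving is smaller when $\beta>D-1$. We know of no earlier lower bound with either exponent in (1.1) for this model.

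Most sharp Wasserstein rates start from a regular density. Examples are Niles-Weed and Berthet (2022), Tang, Lin and Yang (2024) for conditional diffusion models, and González-Sanz, Kunkel and Langer (2026) for flows. Hütter and Rigollet (2021) and Divol, Niles-Weed and Pooladian (2022) use the gradient structure of optimal transport maps, which is absent here.

Balakrishnan (2026) transfers density lower bounds to general transport estimators, and uses adversarial references to make optimal maps harder to learn than distributions. In our construction the distribution itself is hard to learn. Liu, Jiao and Huang (2026) study Kullback–Leibler lower bounds under a smooth drift for Gaussian additive interpolation.

### 6.2. Sources of the techniques

Lemma 2.2 is a pathwise version of the multiplier argument of Morawetz (1968); see Lions and Perthame (1992) for its kinetic form. The last step in Lemma 2.1 is the argument behind Marchaud's inequality (DeVore and Lorentz, 1993). The pilot follows the multiscale residual method of Nemirovski (1985), and the correction is in the tradition of Le Cam's one-step estimators. That regions of low density make $W_2$ estimation harder was shown by Niles-Weed and Berthet (2022). Our final reduction is Assouad's (Tsybakov, 2009).

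## 7. Conclusions and discussion

For $d\ge4$ and $\beta\ge2$, the Wasserstein exponent of HHLS can be raised to (1.1) and no further. This is a worst case over designs, and a particular design may admit a faster rate.

We have not determined the sharp exponent for $\beta<2$ or $d\le3$, nor the logarithmic factors. The upper bound requires constants that are uniform in time, whereas HHLS allow them to vary subject to an integrability condition. Finally, our estimator optimizes over Hölder balls. It would be useful to know whether a pilot trained by ordinary least squares supports the same correction.

# Appendix

## A. Proofs

Throughout, $U_t=\dot V_t-b_t(V_t)$, so that $\mathbb E[U_t\mid V_t]=0$. For a random variable, $\|\cdot\|_2$ is its $L^2$ norm. Standard facts about flows, splines and tails are collected in Appendix B.

### A.1. Proof of Lemma 2.1

Let $\omega(\tau)=\sup_{|t-s|=\tau}\|b_t-b_s\|_{\rho_s}$. For Lipschitz $f$,
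$$\|f(V_t)-f(V_s)\|_2\le C\operatorname{Lip}(f)|t-s|.\tag{A.1}$$
Fix $t$ with $t\pm\tau\in[0,1]$. Put $\Delta_\pm=b_t-b_{t\pm\tau}$ and $g=\Delta_++\Delta_-$. Define
$$G_s=g(V_s),\qquad E_s=b_t(V_s)-\dot V_s,\qquad F(s)=\mathbb E[G_s\cdot E_s].$$
Conditioning on $V_s$ gives $F(s)=\int g\cdot(b_t-b_s)\,d\rho_s$, so $F(t)=0$. Therefore
$$F(t+\tau)+F(t-\tau)=\mathbb E[(G_{t+\tau}+G_{t-\tau}-2G_t)\cdot E_t]+\sum_\pm\mathbb E[G_{t\pm\tau}\cdot(E_{t\pm\tau}-E_t)].$$
We have $|\ddot G_s|\le C(|\dot V_s|^2+|\ddot V_s|)$, so the second difference of $G$ has norm at most $C\tau^2$. Also $\|E_{t\pm\tau}-E_t\|_2\le C\tau$. With (A.1), this gives
$$|F(t+\tau)+F(t-\tau)|\le C\tau(\|g\|_{\rho_t}+\tau).$$

On the other hand, $F(t\pm\tau)=\mathbb E[(g\cdot\Delta_\pm)(V_{t\pm\tau})]$. Replace $V_{t\pm\tau}$ by $V_t$, one factor at a time. By (A.1), the error is at most $C\tau(\|g\|_{\rho_t}+\tau+\omega(\tau))$. The two resulting terms sum to $\|g\|_{\rho_t}^2$. Hence
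$$\|g\|_{\rho_t}^2\le C\tau\big(\|g\|_{\rho_t}+\tau+\omega(\tau)\big).$$
Writing $a(\tau)=\sqrt{1+\omega(\tau)/\tau}$, we obtain $\|g\|_{\rho_t}\le C\tau a(\tau)$.

If $\tau\le1/3$, any two times at distance $\tau$ can be labeled $s,t$ so that $s'=2t-s\in[0,1]$. Since $2(b_t-b_s)=g+(b_{s'}-b_s)$, another use of (A.1) gives
$$2\omega(\tau)\le\omega(2\tau)+C\tau a(\tau).$$
Thus $a(\tau)^2\le a(2\tau)^2+Ca(\tau)$, and so $a(\tau)\le a(2\tau)+C$. Since $a\le C$ on $(1/3,1]$, iteration yields $a(\tau)\le C\log(e/\tau)$. ∎

### A.2. Proof of Lemma 2.2

Let $z_Q$ be the center of $Q$. Put $\psi(z)=(h^2+|z-z_Q|^2)^{1/2}$ and $H_t=\nabla^2\psi(z_t)$. Then $|\nabla\psi|\le1$ and $0\preceq H_t\preceq I/h$. When $z_t\in Q$, we also have $H_t\succeq I/(2^{3/2}h)$. Now
$$\dot z^\top H\dot z\le2v^\top H\dot z+(\dot z-v)^\top H(\dot z-v).$$
Since $H\dot z=\frac d{dt}\nabla\psi(z_t)$, integration by parts bounds the integral of the first term by $4\|v\|_{BV}$. The integral of the second is at most $h^{-1}\int|\dot z-v|^2$. Multiplying by $2^{3/2}h$ proves the claim. ∎

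### A.3. Proof of Lemma 4.1

Fix $t$. The variable $g(V_t)\cdot U_t\,\mathbf 1\{|U_t|\le R\}$ is bounded by $CR$. Its variance is at most $R^2\|g\|_{\rho_t}^2$, and its mean is $O(n^{-5})$. Apply Bernstein's inequality to it and to $|g(V_t)|^2$. With probability $1-O(n^{-5})$, no sample is truncated and every $g\in\mathcal G$ satisfies
$$|\mathbb P_n[g(V_t)\cdot U_t]|\le\tfrac18\|g\|_{\rho_t}^2+L/n,\qquad \|g\|_{\rho_t}^2\le2\mathbb P_n|g(V_t)|^2+L/n.$$
On this event, $M_t(\hat b_t)\le M_t(b_t)\le L/n$.

Put $f=b_t-\hat b_t$, and fix a cube $Q\in\mathcal Q_h$ and a coordinate $l$. Choose $p$ within $C_1h^\beta$ of $f_l$ on $Q$. The associated $g$ satisfies
$$g\cdot f\ge|g|^2,\qquad |g|\ge\mathbf 1_Q(|f_l|-2C_1h^\beta)_+.$$
The definition of $M_t$ gives
$$\mathbb P_n|g|^2\le\mathbb P_n[g\cdot f]\le M_t(\hat b_t)+M_t(b_t)+\tfrac12\mathbb P_n|g|^2.$$
Hence $\|g\|_{\rho_t}^2\lesssim1/n$. Summing over $l$, we find that
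$$\Gamma_t:=\max_{h,Q}\int_Q\big(|\hat b_t-b_t|-2\sqrt d\,C_1h^\beta\big)_+^2d\rho_t\lesssim1/n.$$

We always have $\Gamma_t\le C$. By Fubini's theorem and Markov's inequality, with probability $1-O(n^{-4})$ the exceptional times have measure at most $1/n$. In that case $\int_0^1\Gamma_t\,dt\lesssim1/n$.

Next, $|\dot S_t|\le C|\hat b_t-b_t|\circ T_t$, and $T_t(Q)$ meets at most $C$ grid cubes of side $h$. Jensen's inequality therefore gives (4.1), the mass outside $\Omega$ being negligible. Summing over $\mathcal Q_h$ bounds the left side of (4.2) by $L(h^{2\beta}+h^{-D}/n)$. Take $h\asymp n^{-1/(2\beta+D)}$. ∎

### A.4. Proof of Lemma 4.2

*Step 1: comparison of norms.* For dyadic $\Delta\in[\epsilon,C]$, take a $\Delta/4$-net of $\mathcal H^\beta(2B')$ in the uniform norm on $\Omega$. By the Kolmogorov–Tikhomirov bound, its log-cardinality is at most $L\Delta^{-D/\beta}$.

For each $f'$ in the net, apply Bernstein's inequality to the time that $Z$ spends in $\Omega\cap\{|f'|\ge3\Delta/4\}$. With probability $1-O(n^{-4})$, all $f$ and $\Delta$ then satisfy
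$$\nu(|f|\ge\Delta)\le2\nu_n(|f|\ge\Delta/2)+L\Delta^{-D/\beta}/n.$$
For $x\ge0$, sums over dyadic $\Delta$ satisfy
$$x^2\le4\epsilon^2+4\sum_{\Delta\ge\epsilon}\Delta^2\mathbf 1\{x\ge\Delta\},\qquad \sum_\Delta\Delta^2\mathbf 1\{x\ge\Delta/2\}\le\tfrac{16}3x^2.$$
It follows that
$$\|f\|_\nu^2\le43\|f\|_{\nu_n}^2+4\epsilon^2+L(1+\epsilon^{2-D/\beta})/n.$$
The remainder is at most $L\epsilon^2$, by (3.1) and $r\le1$. On the exceptional event we use $\|f\|_\nu\le C$.

*Step 2: action in a cube.* Let $J_t=\nabla\hat T_t^{-1}(V_t)$, so that
$$\dot Z_t=J_tU_t+J_t(b_t-\hat b_t)(V_t).$$
We have $|J_t|\le C$ and $|J_t-J_s|\le C(|t-s|+|V_t-V_s|)$. Lemma 2.1, Assumption 3 and the fourth moments from Assumption 1 give
$$\|J_tU_t-J_sU_s\|_2\lesssim h_*\qquad\text{for }|t-s|\le h_*.$$
Let $v$ be the step function that agrees with $J_tU_t$ at the left endpoints of the time grid of mesh $h_*$. Then $\mathbb E\|v\|_{BV}^2\lesssim1$. Set
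$$\mathsf r=\int_0^1\big(|\dot Z_t-v_t|^2+|w_*(Z_t)|^2\big)dt,\qquad \mathsf A=1+\|v\|_{BV}+\sqrt{\mathsf r}/h_*.$$
The law of $Z_t$ is $(S_t)_\#\mu$, and $|w_*\circ S_t|\le C(\delta+\epsilon)$. Thus (4.2) and (3.1) give $\mathbb E\mathsf r\lesssim h_*^2$. Consequently $\mathbb E\mathsf A^2\lesssim1$.

Let $E$ be the event that $Z$ stays in $\Omega$ and $\int|N_t|^2dt\le R^2$. On $E$, for $h\ge h_*$ and $Q\in\mathcal Q_h$, Lemma 2.2 yields
$$\int\mathbf 1_Q(Z_t)|N_t|^2dt\le\min\{R^2,\ Ch\|v\|_{BV}+C\mathsf r\}\lesssim\min(1,h\mathsf A).\tag{A.2}$$
The last step uses $\min(R^2,\mathsf r)\le R\sqrt{\mathsf r}$. The complement of $E$ contributes $O(n^{-5})$ to the expected supremum of the empirical process.

*Step 3: decomposition by acceleration and scale.* Partition $E$ into the events $E_a=E\cap\{a\le\mathsf A<2a\}$ for $a=1,2,4,\dots,1/h_*$, omitting the upper limit in the last event. Then $\mathbb P(E_a)\lesssim a^{-2}$. Let $\nu^a\le\nu$ be the part of the occupation measure contributed by $E_a$.

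Let $\Pi_h$ be the orthogonal projection in $L^2(\nu^a)$ onto the piecewise polynomials of degree at most $m'$ on $\mathcal Q_h$. For $f\in\mathcal F-\mathcal F$, write $f=\sum_{h_*\le h\le1}f_h$, where $f_1=\Pi_1f$ and $f_h=(\Pi_h-\Pi_{2h})f$. Orthogonality and Taylor's theorem give
$$\|f_h\|_{\nu^a}\le\min\{\|f\|_\nu,\ Lh^\beta/a\}.$$
The range of $\Pi_h$ has an orthonormal basis of at most $Lh^{-D}$ functions $e$, each supported in one cube. Put
$$\Xi_{a,h}^2=\sum_e\big|(\mathbb P_n-\mathbb E)[\mathbf 1_{E_a}\ell(e)]\big|^2.$$
By the Cauchy–Schwarz inequality in time and (A.2), $\mathbb E[\mathbf 1_{E_a}\ell(e)^2]\lesssim\min(1,ah)$. Therefore
$$\mathbb E\Xi_{a,h}^2\lesssim\sigma_{a,h}^2:=\frac{\min(1,ah)}{nh^D},$$
and
$$|(\mathbb P_n-\mathbb E)[\mathbf 1_E\ell(f)]|\le\sum_{a,h}\min\{\|f\|_\nu,\ Lh^\beta/a\}\,\Xi_{a,h}.\tag{A.3}$$

*Step 4: the exponent.* We claim that
$$\min\{\sigma_{a,h}^2,\ \sigma_{a,h}h^\beta/a\}\le C\epsilon^2.\tag{A.4}$$
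The minimum is bounded by the geometric mean with weights $1/3$ and $2/3$. That mean is at most $(h^{\beta+1-D}/n)^{2/3}$.

If $\beta\le D-1$, this bound is largest at $h=h_*$, and (3.1) proves the claim. If $\beta>D-1$, then $1/n=\epsilon^{2+D/(\beta+1)}$. The same bound proves the claim when $h^{\beta+1}\le\epsilon$. When $h^{\beta+1}>\epsilon$, we instead use $\sigma_{a,h}^2\le h^{-D}/n\le\epsilon^2$.

The sum (A.3) has $\Lambda=O(\log^2n)$ terms. If the first entry in (A.4) is the smaller one, bound the corresponding term by
$$(\kappa/\Lambda)\|f\|_\nu^2+(\Lambda/\kappa)\,\Xi_{a,h}^2.$$
Otherwise bound it by $Lh^\beta\Xi_{a,h}/a$. In both cases the part not involving $f$ has expectation at most $L\epsilon^2$. ∎

### A.5. Proof of Lemma 4.3

Put $o_f(z)=\sup_t|f(S_tz)-f(z)|$. Since $|S_tz-z|\le\delta(z)$,
$$o_f\le C\delta,\qquad o_f\le\delta|\nabla f|+C\delta^2.$$
We first show that, for every fixed $K\ge1$,
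$$\int_{\{|f|\le K\delta\}}\delta\,o_f\,d\mu\lesssim\epsilon^2.\tag{A.5}$$

Enlarge $C_2$ so that $\delta\le C_2$. Points outside $\Omega$, and points with $\delta\le2C_2h_*^\beta$, contribute at most $C\epsilon^2$. Each remaining point satisfies
$$2C_2h^\beta<\delta\le2C_2(2h)^\beta$$
for one dyadic $h\in[h_*,1]$. Let $Q\in\mathcal Q_h$ be its cube. Since $\beta\ge2$, we have $\inf_Q|f|\le CKh^2$. At this point,
$$\delta\,o_f\le4(\delta-C_2h^\beta)_+^2\Big(\sup_Q|\nabla f|+Ch\Big).$$
By (4.1) and Lemma B.1, the points belonging to a given $h$ contribute at most $Lh^{1-D}/n$. Summing over $h$ and using (3.1) proves (A.5).

On $\{|f|>K\delta\}$ we have $\delta\,o_f\le C|f|^2/K^2$. Hence
$$\|o_f\|_\mu^2+\int\delta\,o_f\,d\mu\le CK^{-2}\|f\|_\mu^2+L\epsilon^2,\tag{A.6}$$
where $C$ does not depend on $K$. Since $\nu=\int_0^1(S_t)_\#\mu\,dt$, we also have $\|f\|_\mu^2\le2\|f\|_\nu^2+2\|o_f\|_\mu^2$. Taking $K$ large proves the first assertion.

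The bound (A.5) also applies to $w$, and $|w|\le\delta$ everywhere. Thus $\|o_w\|_\mu^2\lesssim\epsilon^2$.

By the formulas for $\dot Z_t$ and $\dot S_t$ in Appendix B,
$$\mathbb E\ell(f)=\iint f(S_tz)\cdot\big(\dot S_tz-w_*(S_tz)\big)\,dt\,\mu(dz).$$
For every $z$, we have $\int_0^1(\dot S_tz-w(z))\,dt=0$. The right side therefore equals
$$\iint\big(f(S_tz)-f(z)\big)\cdot\big(\dot S_tz-w(z)\big)\,dt\,d\mu+\iint f(S_tz)\cdot\big(w(z)-w_*(S_tz)\big)\,dt\,d\mu.$$
It follows that
$$|\mathbb E\ell(f)|\le2\int\delta\,o_f\,d\mu+\|f\|_\nu\big(\|o_w\|_\mu+C\epsilon\big).$$
Now apply (A.6) with $K$ large, the first assertion, and Young's inequality. ∎

### A.6. Proof of Theorem 4.4

Let $f=\hat w-w_*$. On the event of Lemma 4.1, inequality (4.3) and Lemmas 4.2 and 4.3 give
$$\|f\|_\nu^2\le86\big(2\kappa\|f\|_\nu^2+\Xi+L\epsilon^2\big)+\Xi.$$
With $\kappa=1/400$, this yields $\mathbb E\|f\|_\nu^2\lesssim\epsilon^2$. Lemma 4.3 then gives $\mathbb E\|\hat w-w\|_\mu^2\lesssim\epsilon^2$. The complementary event contributes $O(n^{-4})$.

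Since $T_1=\hat T_1\circ(\mathrm{id}+w)$, we have $|\hat G-T_1|\le C|\hat w-w|$. Using the same $Y_0$ in both generators gives the Wasserstein bound. For the pilot, use $|\hat T_1-T_1|\le C\delta$ and (4.2). ∎

### A.7. Proof of Lemma 5.1

*Step 1: geometry.* The columns are locally finite in the open cube, so $\Phi$ and $\mathsf R_a$ are smooth. Stretching is strictly increasing in $s$.

On a coiled tooth, $y_1$ is strictly increasing in $\sigma$. For fixed $\sigma$, the transverse map is a coordinatewise increasing diffeomorphism, possibly followed by a rotation. Thus $\Phi$ has nonzero Jacobian and is injective on each tooth.

Every tooth stays in its own column. For a given $y_1$, at most one tooth of a coiled column has $\sigma\ge3$, and the others lie over their original boxes. That tooth is separated from them by $y_3$ when $\sigma\le4$, and by $y_4\ge3h$ when $\sigma\ge4$. Points outside the teeth have $y_1<1$. Hence $\Phi$ is a diffeomorphism onto a bounded open set, and $\mathcal I$ is smooth.

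By construction, $|\partial_s\Phi|\le C$. Also $|\partial_s^2\Phi|\le C/h$ over coiled boxes, and $|\partial_s^2\Phi|\le C$ elsewhere. Therefore
$$\int|\partial_s^2\Phi|^2du\le C+C\sum_jj^{-2}\,2^{-j(q-2)},\tag{A.7}$$
which is finite for $q=2$.

*Step 2: the drift in Stage 1.* Condition on $X=x$, with $x$ in the cube centered at $c$. Over a perturbed box $K$, put
$$\mathsf m=A\,\omega_{c,K}\,\varphi_c(x)\,\varphi(2|p|)\,\psi,$$
and set $\mathsf m=0$ elsewhere. The flow $\mathsf R$ preserves volume. Thus, given $\Theta$, the position at stage time $\tau$ has density
$$1+\mathsf m\,(p_1\cos\tau\Theta+p_2\sin\tau\Theta).\tag{A.8}$$
Its velocity is $\dot\tau\Theta$ times the generator of $\mathsf R$. Since $\Theta$ is symmetric, Bayes' formula gives
$$b_t=\dot\tau\,\frac{\mathsf m\,p_2\,\mathbb E[\Theta\sin\tau\Theta]}{1+\mathsf m\,p_1\,\mathbb E\cos\tau\Theta}\Big(-\frac{p_2}{10}\,\partial_s\Phi+\frac{hp_1}2\,e_2\Big).\tag{A.9}$$
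The denominator is at least $1/2$. Where $\mathsf m\ne0$, we have $\sigma=s+6$.

We now express (A.9) in the variable $y$. On a straight tooth, $\partial_s\Phi=e_1$, $p_1=10y_1-68.5$ and $\xi_l=y_l/h$. On a coiled tooth, $p_1$ is affine in $y_1$ with slope $80/h$, and $\xi_l=y_l/h$ for $l\notin\{1,3,4\}$. Moreover,
$$|\mathbf v|=\frac{|(y_3,y_4)-\mathbf c|}h,\qquad \partial_s\Phi=\frac h8e_1-\frac{y_4-11h}he_3+\frac{y_3}he_4.$$
Neither $\varrho$ nor the rapidly varying rotation angle appears in these expressions.

Where $\lambda=1$, the values of $\mathbf v$ cover $[-3,5]\times[-4,4]$. Hence the whole set
$$\{y:\ |p|\le1/2,\ |\mathbf v|\le2,\ |\xi_l|\le1/2\text{ for }l\ge5\}$$
lies in the coiled tooth.

For both types of tooth, (A.9) therefore extends by zero to a smooth function on $\mathbb R^D$. Its derivatives of order $l$ are bounded by $C_lAh^{-l}$. Different pairs $(c,K)$ have disjoint supports. Interpolating between orders $m$ and $m+1$ gives $b_t\in\mathcal H^\beta(Cc_0)$.

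*Step 3: the drift in Stages 2 and 3.* At $\tau=1$, the average of (A.8) over $\Theta$ equals one. Thus, given $X$, the point $u'$ is uniform and independent of $(u_l^0)_{l\ne3}$. The variables used in Stage 2 consequently form a standard Gaussian vector.

The flow $\mathsf R$ fixes coordinates $3$ and $4$. Their joint law under (5.1) is uniform, and they are independent of $u^0$. Hence the variables $(z^0,z_3',z_4')$ used in Stage 3 also form a standard Gaussian vector given $X$.

In either stage, condition on the pair that defines $z_1$. The clock is then deterministic. The coordinates $z_2,\dots,z_d$, together with the derivatives $\partial_\vartheta z_l$ of those that move, are independent standard normals. Their law does not depend on the conditioning pair. Also, $z_1$ and $\partial_\theta z_1$ are independent standard normals.

It follows that $z$ is standard Gaussian, that $\partial_\theta z_1$ is independent of $z$, and that $\mathbb E[\dot z\mid X,z]=0$. Since $Y_t$ is a fixed diffeomorphic image of $z$, the drift vanishes in these stages.

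*Step 4: moments.* In Stage 1, $|\dot Y_t|\le C$ and $|\ddot Y_t|\le C(1+|\partial_s^2\Phi(u)|)$. The density of $u$ is at most $3/2$.

In the other stages, let $\mathsf g$ be the Gaussian vector of Step 3. We have $|\vartheta'|\le1/2$ and $|\vartheta''|\le C|\mathsf g|$. Thus $|\dot u|\le C|\mathsf g|$ and $|\ddot u|\le C(1+|\mathsf g|^2)$. Where $s<0.6$, the map $\Phi$ is the identity. Where $s>0.55$, only $s$ moves. Therefore
$$|\dot Y_t|\le C|\mathsf g|,\qquad |\ddot Y_t|\le C(1+|\mathsf g|^2)+C|\partial_s^2\Phi(u)|\,|\partial_\theta z_1|^2.$$
These constants depend only on $d$, which proves Assumption 1. In the last term, $u$ is uniform and independent of $\partial_\theta z_1$. So (A.7) proves Assumption 3 when $q=2$. ∎

### A.8. Proof of Lemma 5.2

Assume $M\ge1$. Let $\mathcal M$ be the union of the teeth on which the signs differ. It has mass $\mathsf vM$ under both laws. Define $F=\omega_{c,K}(\sigma-6.5)_+$ on these teeth, and $F=0$ elsewhere.

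On the support of $g_K$ we have $\sigma-6.5=0.35+p_1/10$. The function $g_K$ is odd in $p_1$, and $\psi=1$ on a fixed fraction of each box. Hence
$$\int F\,d(P_x^\omega-P_x^{\omega'})\ge C^{-1}A\mathsf vM.\tag{A.10}$$

In the coiled case, define $\bar y$ on the coiled tips of generation $j$ by replacing $\mathbf v$ with $(1,0)$ in the formula for $y$. At all other points, and in the straight case, put $\bar y=y$. By the choice of $\varrho$, both laws satisfy $\mathbb E|\bar Y_1-Y_1|^2\le C\iota$.

Let $e=2$ in the straight case and $e=3$ in the coiled case. We claim that, with $\Delta=|\bar y-\bar y'|$,
$$|F(y)-F(y')|\le C\Delta\,\mathbf 1_{\mathcal M}(y)+Ch^{-e}\Delta^2.\tag{A.11}$$
We may suppose that $F(y)\ne F(y')$.

*Both points lie in the same tip.* Then $y\in\mathcal M$, and the left side is at most $a=|\sigma-\sigma'|$. For a straight tip, $a\le\Delta$. For a coiled tip,
$$\Delta\ge\max\{ha/8,\ 2h|\sin(a/2h)|\}.$$
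If $a\le\pi h$, this gives $a\le\pi\Delta/2$. If $a>\pi h$, it gives $a\le64h^{-3}\Delta^2$.

*The points do not lie in the same tip.* One of them has $\sigma>6.5$. We check that $\Delta\ge h/16$ by considering where the other lies.

- In the same tooth, it has $\sigma<6$, and the first coordinates differ by at least $h/16$.
- In another tooth of the same column with $\sigma\ge3$, the first coordinates differ by at least $h/2$.
- In another tooth of the same column with $\sigma<3$, the fourth coordinates differ by at least $2h$.
- In another column, or outside the teeth, the distance exceeds $h$.

Since $|F|\le1/2$, this proves (A.11).

Integrate (A.11) against an optimal coupling of $P_x^\omega$ and $P_x^{\omega'}$. With (A.10), we get
$$A\mathsf vM\le C\sqrt{\mathsf vM\,\mathbb E\Delta^2}+Ch^{-e}\,\mathbb E\Delta^2.$$
Since $A\le h^e$, it follows that $\mathbb E\Delta^2\ge C^{-1}A^2\mathsf vM$. Finally, $\mathbb E\Delta^2\le3W_2^2(P_x^\omega,P_x^{\omega'})+C\iota$, and $\iota=e^{-1/h}=o(A^2\mathsf v)$. ∎

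### A.9. Proof of Theorem 5.3

Let $\mathsf d(P,P')^2=\int_{[0,1]^k}W_2^2(P_x,P'_x)\,dx$. Then $\mathsf d$ satisfies the triangle inequality. Each $\varphi_c$ equals one on a set of volume $(3h/4)^k$, so Lemma 5.2 gives
$$\mathsf d(P^\omega,P^{\omega'})^2\ge C^{-1}A^2\mathsf vh^k\operatorname{Ham}(\omega,\omega'),$$
where $\operatorname{Ham}$ is the Hamming distance. Given an estimator $\hat P$, let $P^{\hat\omega}$ be the closest member of the family. Then $\mathsf d(\hat P,P^\omega)\ge\frac12\mathsf d(P^{\hat\omega},P^\omega)$.

If $\omega$ and $\omega'$ differ in one sign, (5.1) gives $\chi^2(P^\omega,P^{\omega'})\le2A^2\mathsf vh^k$. Choose the smallest $j$ such that
$$nA^2\mathsf vh^k\le1/8.$$
Then $j\asymp\log n$. By Pinsker's inequality, neighboring product laws have total variation distance at most $1/2$. Under the uniform prior, each of the $Jh^{-k}$ signs is therefore estimated wrongly with probability at least $1/4$. The average risk is at least
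$$C^{-1}A^2\mathsf vJ.$$

For straight boxes, $h\asymp n^{-1/(2\beta+D-1)}$. The risk is then at least a constant times
$$j^{-2}h^{2\beta}\asymp(\log n)^{-2}\,n^{-2\beta/(2\beta+D-1)}.$$
For coiled boxes, $h\asymp n^{-1/(2\beta+q+D)}$. The risk is then at least a constant times
$$j^{-2}h^{2\beta+q}\asymp(\log n)^{-2}\,n^{-(2\beta+q)/(2\beta+q+D)}.$$

For (i), take $q=2$. Use straight boxes if $\beta\le D-1$. Otherwise $\beta>D-1\ge3$, and we use coiled boxes. For (ii), take $q=0$ and use coiled boxes. Lemma 5.1 places each family in the required class. ∎

## B. Supporting lemmas

**Flows.** We use the standard dependence of an ODE on its initial value. If a measurable field lies in $\mathcal H^\beta(B)$ at every time, its flow consists of diffeomorphisms. These maps, their inverses, and compositions of two such maps differ from the identity by elements of $\mathcal H^\beta(C)$. The Jacobians of the flow and of its inverse are Lipschitz in time and space.

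By the chain rule, for almost every $t$,
$$\dot Z_t=\nabla\hat T_t^{-1}(V_t)\big(\dot V_t-\hat b_t(V_t)\big),\qquad \dot S_t=\big[\nabla\hat T_t^{-1}\,(b_t-\hat b_t)\big]\circ T_t.$$
Apply the first formula with $b$ in place of $\hat b$. It shows that $\frac d{dt}\varphi(T_t^{-1}V_t)$ has mean zero for every test function $\varphi$. Hence $(T_t)_\#\mu=\rho_t$.

**Splines.** Let $w\in\mathcal H^\beta(C)$. Combine its Taylor polynomials on a grid of mesh $h$, using the partition of unity formed by tensor product B-splines of degree $m+2$. The result $w_h$ is piecewise polynomial of bounded degree. Taylor's theorem gives
$$\|\nabla^l(w-w_h)\|_\infty\le Ch^{\beta-l}\quad(l\le m),\qquad \|\nabla^{m+1}w_h\|_\infty\le Ch^{\beta-m-1}.$$
Thus $w_h\in\mathcal H^\beta(B')$ for a constant $B'$. Taking $h=h_*$ provides $w_*$.

**Tails.** By Assumption 1 and Jensen's inequality, $\mathbb E\exp(B^{-2}\int_0^1|\dot Y_t|^2dt)\le2$. Also, $|Z_t-V_t|\le C$ and $|N_t|+|U_t|\le C(1+|\dot Y_t|)$. So the probability that $V$ or $Z$ leaves $\Omega$, or that $\int|N_t|^2dt>R^2$, is at most $Ce^{-R^2/C}=O(n^{-20})$. The same bound holds for $\mathbb P(|U_t|>R)$ at each fixed $t$.

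**Lemma B.1.** *Fix $K>0$. For $f\in\mathcal H^\beta(C)$ and dyadic $h\in[1/n,1]$,*
$$\sum_{Q\in\mathcal Q_h:\ \inf_Q|f|\le Kh^2}\ \sup_Q|\nabla f|\ \lesssim\ h^{1-D}.$$

*Proof.* Let $C'$ be a large constant. The cubes with $\sup_Q|\nabla f|\le2C'h$ contribute at most $CR^Dh^{1-D}$.

Group the remaining cubes according to the dyadic $\lambda\ge C'h$ for which $\sup_Q|\nabla f|\in(\lambda,2\lambda]$. On such a cube, $|f|\le C\lambda h$. Since $\nabla f$ is Lipschitz and $C'$ is large, some entry satisfies $|\partial_if_l|\ge\lambda/C$ throughout the cube.

Apply Lemma 2.2 to $f_l$ along each line in direction $e_i$, with $v=\partial_if_l$. On $[-R,R]$ we have $\|v\|_{BV}\le CR$. Integrating over the lines gives
$$\int_\Omega\mathbf 1\{|f_l|\le C\lambda h\}\,|\partial_if_l|^2\le CR^D\lambda h.$$
The cubes in the group therefore have total volume at most $CR^Dh/\lambda$. There are at most $CR^Dh^{1-D}/\lambda$ of them, and each contributes at most $2\lambda$. Summing over the $O(\log n)$ values of $\lambda$ completes the proof. ∎
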